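# A Short Convergence Proof for a Shrinking Projection Method for Split Feasibility and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Liu, Chang, Zuo and Li (Filomat 33, 5345–5353 (2019)), with its step size condition corrected. The iterates lie in a smooth, 2-uniformly convex space $E_1$, the constraint space is smooth, strictly convex and reflexive, and a solution is assumed to exist. The correction is that the constant bounding the step size must be the smoothness constant of $E_1^*$, which is the one the original argument uses. With the constant of $E_1$, as printed, the statement is false, and we give a counterexample in the plane. Our proof does not need 2-uniform smoothness of $E_1$. It also shows, for every positive step size, that the iterates converge to the generalized projection of the starting point onto the solution set exactly when no step discards that projection.

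*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H10.

*Keywords.* Split feasibility problem; maximal monotone operator; shrinking projection method; smoothness constant.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a linear map lies in another. A second basic problem is the inclusion $0\in Bx$ for a maximal monotone operator $B$, for which the proximal point algorithm goes back to Martinet [2].

Takahashi, Xu and Yao [3] combined the two. Given a bounded linear operator $L$ and a nonexpansive mapping $T$ with fixed point set $F(T)$, they sought a point of

$$Q=\{p\in B^{-1}(0): Lp\in F(T)\},\tag{1.1}$$

and obtained weak convergence in Hilbert spaces.

Liu, Chang, Zuo and Li [4] treated (1.1) for $L:E_1\to E_2$, where $E_1$ is 2-uniformly convex and 2-uniformly smooth, and $E_2$ is smooth, strictly convex and reflexive. Their scheme, (3.1) below, uses the shrinking projection method of Takahashi, Takeuchi and Kubota [5]. Theorem 3.1 of [4] asserts strong convergence when $Q\ne\emptyset$, the relaxation parameters lie in $[\delta,1)$ with $\delta>0$, and

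$$0<\gamma<\frac1{\kappa^2\|L\|^2}.\tag{1.2}$$

The statement in [4] calls $\kappa$ the best smoothness constant of $E_1$. The proof, in formula (3.4) of that paper, uses it to expand a norm in $E_1^*$. The two constants agree in Hilbert spaces, but in general they differ, and **with the constant of $E_1$ the theorem is false** (Example 3.4). We therefore prove it with the constant of $E_1^*$. For all other step sizes we give a necessary and sufficient condition for the same conclusion.

There are several earlier treatments of shrinking projections. Kimura and Takahashi [6] obtain convergence through Mosco convergence of the sets $C_n$. Bauschke, Chen and Wang [7] use a Cauchy sequence argument for Bregman projections in finite dimensions, and Uba [8] has recently used a five-step argument close to that of [4]. Related split problems in two Banach spaces are studied in [9, 10]. Step sizes governed by the smoothness of the dual space, or of a conjugate function, appear in [11, 12]. A different difficulty with the smoothness constant, in a related paper, was discussed by Chidume [13].

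The purpose of this paper is to reduce the convergence proof to three short steps. One inequality, (3.4), shows that the three sequences of the scheme have a common limit. Two others, (3.2) and (3.3), keep the solution in the sets $C_n$ and then identify that limit. The Cauchy argument is the familiar one of [4, 7, 8], and (3.2) is essentially formula (3.5) of [4]; see also [12, Lemma 2.6]. The economy comes from passing to the limit directly in (3.2) and (3.3), which requires only weak continuity of the duality mapping. Remark 3.3 lists the tools that become unnecessary. Every inequality needed for the convergence proof is proved below.

## 2. Preliminaries

All Banach spaces are real and nonzero. Let $E$ be smooth, strictly convex and reflexive. Its normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts [14]:

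- $J$ is a bijection, $J(sx)=sJx$ for real $s$, and $J^{-1}$ is the duality mapping of $E^*$.
- The Gâteaux derivative of $\|\cdot\|^2$ at $x$ is $2Jx$.
- If $x_n\to x$ in norm, then $Jx_n\rightharpoonup Jx$ weakly.

Following Alber [15], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0 .$$

Expanding both sides gives the well-known three-point identity

$$\phi(v,x)=\phi(v,y)+\phi(y,x)+2\langle y-v,Jx-Jy\rangle.\tag{2.1}$$

For a nonempty closed convex set $C$, the projections $P_Cx$ and $\Pi_Cx$ are the unique minimizers over $C$ of $\|\cdot-x\|$ and $\phi(\cdot,x)$, respectively.

Let $B:E\to2^{E^*}$ be maximal monotone and $\lambda>0$. The resolvent $J^B_\lambda=(J+\lambda B)^{-1}J$ is single-valued and defined on all of $E$ [16]. By maximality,

$$0\in Bx\iff\langle u-x,u^*\rangle\ge0\quad\text{whenever }u^*\in Bu,\tag{2.2}$$

so $B^{-1}(0)$ is closed and convex.

The fixed point set of a nonexpansive mapping $T:E\to E$ is also closed and convex. Indeed, if $a,b\in F(T)$ and $m\in[a,b]$, then $\|Tm-a\|\le\|m-a\|$ and $\|Tm-b\|\le\|m-b\|$, and strict convexity forces $Tm=m$.

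The *best smoothness constant* $\kappa(E)$ is the least $\kappa\in(0,\infty]$ such that

$$\|x+h\|^2\le\|x\|^2+2\langle h,Jx\rangle+2\kappa^2\|h\|^2\qquad(x,h\in E).$$

Equivalently, $\phi(x+h,x)\le2\kappa^2\|h\|^2$. In a Hilbert space, $\kappa^2=1/2$. The functional $\phi$ of $E^*$ takes the value $\phi(x,y)$ at $(Jy,Jx)$. Hence $\kappa(E^*)$ is, by definition, the best constant in

$$\phi(x,y)\le2\kappa(E^*)^2\|Jx-Jy\|^2.\tag{2.3}$$

A Banach space is *2-uniformly convex* if there is $c>0$ such that $\|u+v\|\le2-2c\|u-v\|^2$ for all $u,v$ in the unit ball. Such a space is strictly convex and reflexive.

The next two lemmas are classical; compare [15, 17, 18]. Their proofs are included so that no estimate is left to a citation.

**Lemma 2.1** Let $E$ be smooth and 2-uniformly convex, and put $M=1+\frac1{4c}$. Then

$$\|x-y\|^2\le M\phi(x,y)\qquad(x,y\in E),$$

and $\kappa(E^*)<\infty$.

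**Proof** Write $x=au$ and $y=bv$ with $a,b\ge0$ and $\|u\|=\|v\|=1$. Since $\langle u,Jv\rangle\le\|u+v\|-1\le1-2c\|u-v\|^2$, we have

$$\phi(x,y)\ge(a-b)^2+4c\,ab\|u-v\|^2 .$$

Also $\|x-y\|\le|a-b|+\sqrt{ab}\,\|u-v\|$, so the Cauchy–Schwarz inequality gives the first claim. Taking $v=x$ in (2.1) now gives

$$\phi(x,y)\le2\langle x-y,Jx-Jy\rangle\le2\sqrt{M\phi(x,y)}\,\|Jx-Jy\|.$$

Thus $\kappa(E^*)^2\le2M$. ∎

**Lemma 2.2** Let $E$ be smooth, strictly convex and reflexive, let $C\subseteq E$ be nonempty, closed and convex, let $B$ be maximal monotone, and let $x\in E$.

(1) $\|x-P_Cx\|^2\le\langle x-v,J(x-P_Cx)\rangle$ for all $v\in C$.

(2) $\phi(v,y)+\phi(y,x)\le\phi(v,x)$ if $y=\Pi_Cx$ and $v\in C$, and also if $y=J^B_\lambda x$ and $v\in B^{-1}(0)$.

**Proof** If $y$ minimizes a function over $C$, its derivative at $y$ in the direction $v-y$ is nonnegative. For $y=P_Cx$ this says $\langle y-v,J(x-y)\rangle\ge0$, which is (1). For $y=\Pi_Cx$ it says $\langle y-v,Jx-Jy\rangle\ge0$. The latter inequality also holds in the resolvent case, by monotonicity, because $(Jx-Jy)/\lambda\in By$ and $0\in Bv$. Now (2) follows from (2.1). ∎

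## 3. The Main Results

**Theorem 3.1** Let $E_1$ be a smooth, 2-uniformly convex Banach space and $E_2$ a smooth, strictly convex, reflexive Banach space, with duality mappings $J_1$ and $J_2$. Let $B:E_1\to2^{E_1^*}$ be maximal monotone, $L:E_1\to E_2$ bounded and linear, and $T:E_2\to E_2$ nonexpansive. Assume that the set $Q$ in (1.1) is nonempty. Let $\lambda,\gamma,\delta>0$ and $\alpha_n\in[\delta,1]$. Starting from $x_1\in E_1$ and $C_1=E_1$, define

$$\begin{cases}
z_n=J_1^{-1}\big(J_1x_n+\gamma L^*J_2(P_{F(T)}-I)Lx_n\big),\\
y_n=J_1^{-1}\big((1-\alpha_n)J_1z_n+\alpha_nJ_1J^B_\lambda z_n\big),\\
C_{n+1}=\{v\in C_n:\ \phi(v,y_n)\le\phi(v,x_n),\ \phi(v,z_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1,
\end{cases}\tag{3.1}$$

and put $q=\Pi_Qx_1$.

(1) If $\gamma\,\kappa(E_1^*)^2\|L\|^2\le1$, then $\{x_n\}$ is well defined and converges strongly to $q$.

(2) For an arbitrary $\gamma>0$, the sequence $\{x_n\}$ is well defined and converges strongly to $q$ if and only if $q\in C_n$ for every $n$.

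**Proof** The set $Q$ is closed and convex by Section 2, so $q$ exists. Each $C_n$ is closed and convex, because $\phi(v,a)-\phi(v,b)$ is a continuous affine function of $v$. Thus the iteration continues as long as $q\in C_n$. Since the sets decrease, a limit of $\{x_n\}$ lies in all of them, which proves "only if" in (2). Write

$$r_n=Lx_n-P_{F(T)}Lx_n,\qquad w_n=J^B_\lambda z_n .$$

**Step 1** *Two inequalities, and the role of the step size.*

We have $J_1x_n-J_1z_n=\gamma L^*J_2r_n$ and $Lq\in F(T)$, so Lemma 2.2(1) gives

$$\gamma\|r_n\|^2\le\langle x_n-q,\,J_1x_n-J_1z_n\rangle.\tag{3.2}$$

Convexity of $\|\cdot\|^2$ on $E_1^*$ and Lemma 2.2(2) give

$$\phi(q,y_n)\le(1-\alpha_n)\phi(q,z_n)+\alpha_n\phi(q,w_n)\le\phi(q,z_n)-\delta\,\phi(w_n,z_n).\tag{3.3}$$

Both hold for every $\gamma>0$. By (2.1), (2.3) and (3.2),

$$\begin{aligned}
\phi(q,z_n)-\phi(q,x_n)&=\phi(x_n,z_n)-2\langle x_n-q,J_1x_n-J_1z_n\rangle\\
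&\le2\gamma\big(\gamma\,\kappa(E_1^*)^2\|L\|^2-1\big)\|r_n\|^2 .
\end{aligned}$$

Under the condition in (1), therefore, $\phi(q,y_n)\le\phi(q,z_n)\le\phi(q,x_n)$, and $q\in C_n$ for all $n$ by induction. It remains to prove "if" in (2), so assume from now on that $q\in C_n$ for all $n$.

**Step 2** *The sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ have a common limit.*

The numbers $d_n=\phi(x_n,x_1)=\min_{C_n}\phi(\cdot,x_1)$ increase to a limit $d\le\phi(q,x_1)$. Let $u_n$ be any one of $x_n,y_n,z_n$. For $m>n$ we have $x_m\in C_{n+1}$. Lemma 2.1, the definition of $C_{n+1}$ and Lemma 2.2(2) then give, in turn,

$$M^{-1}\|x_m-u_n\|^2\le\phi(x_m,u_n)\le\phi(x_m,x_n)\le d_m-d_n\le d-d_n.\tag{3.4}$$

Hence $\{x_n\}$ is Cauchy, with some limit $x^*$. Letting $m\to\infty$ shows that $y_n\to x^*$ and $z_n\to x^*$ as well.

**Step 3** *The limit is $q$.*

The sequences $J_1x_n$, $J_1y_n$ and $J_1z_n$ converge weakly to $J_1x^*$. So the right side of (3.2) tends to $0$, and $r_n\to0$. Hence $Lx^*=\lim P_{F(T)}Lx_n\in F(T)$.

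In (3.3), both $\phi(q,y_n)$ and $\phi(q,z_n)$ tend to $\phi(q,x^*)$. Thus $\phi(w_n,z_n)\to0$, and $w_n\to x^*$ by Lemma 2.1. Consequently $\xi_n=(J_1z_n-J_1w_n)/\lambda\in Bw_n$ tends weakly to $0$, and whenever $u^*\in Bu$,

$$\langle u-x^*,u^*\rangle=\lim_{n\to\infty}\langle u-w_n,u^*-\xi_n\rangle\ge0 .$$

By (2.2), $0\in Bx^*$. So $x^*\in Q$ and $\phi(x^*,x_1)=d\le\phi(q,x_1)$, which forces $x^*=q$. ∎

In Hilbert spaces the duality mappings are identities and $\kappa^2=1/2$, so we obtain the following.

**Corollary 3.2** In the setting of Theorem 3.1, suppose that $E_1$ and $E_2$ are Hilbert spaces and that $\gamma\|L\|^2\le2$. Then $x_n\to P_Qx_1$ strongly.

This contains Corollary 3.2 of [4], which assumes $\gamma\|L\|^2<1$. The bound $2$ cannot be raised. For $E_1=E_2=\mathbb R$, $L=I$, $B=0$, $T=0$ and $x_1=1$, we have $Q=\{0\}$ and $z_1=1-\gamma$, so $0\notin C_2$ when $\gamma>2$.

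**Remark 3.3** Part (1) contains Theorem 3.1 of [4] with $\kappa=\kappa(E_1^*)$. It also allows $\alpha_n=1$ and the endpoint of the interval (1.2), and it asks only that $E_1$ be smooth rather than 2-uniformly smooth. The proof dispenses with the following parts of the argument in [4]:

- Xu's inequality with a gauge function [17];
- the Kamimura–Takahashi lemma on sequences [18];
- uniform continuity of $J_1$, and the norm estimates on $J_1x_n-J_1z_n$ and $J_1z_n-J_1w_n$ that depend on it;
- the separate computation (3.23) of [4], which places $Lx^*$ in $F(T)$.

The first three are also used in [8]. Nor do we need Mosco convergence as in [6], or any passage to subsequences.

Finally, we show that the correction to (1.2) is necessary.

**Example 3.4** For every $\gamma>0$ there are data with the following properties: $E_1$ is 2-uniformly convex and 2-uniformly smooth, $\kappa(E_1)^2\le3/2$, $0<\|L\|\le1$ and $Q\ne\emptyset$, but $Q\cap C_2=\emptyset$.

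Choose $t>0$ with $4t^2<\gamma$. Let $|\cdot|$ be the Euclidean norm, put $N(a,b)=\sqrt{a^4+b^4}$, and let $E_1$ be $\mathbb R^2$ with the norm

$$\|x\|^2=N(x)+t^2|x|^2 .$$

The function $N$ is convex and $N(x)\le|x|^2$. By the parallelogram law, for $\|x\|,\|y\|\le1$,

$$\Big\|\frac{x+y}2\Big\|^2\le1-\frac{t^2}4|x-y|^2\le1-\frac{t^2}{4(1+t^2)}\|x-y\|^2 .$$

So $E_1$ is 2-uniformly convex.

The function $N$ is continuously differentiable. At $x=(a,b)\ne0$, its second derivative in the direction $h=(h_1,h_2)$ is

$$\frac{6(a^2h_1^2+b^2h_2^2)}{N(x)}-\frac{4(a^3h_1+b^3h_2)^2}{N(x)^3}\le6N(h),$$

by the Cauchy–Schwarz inequality. Taylor's formula gives $\phi(x+h,x)\le3N(h)+t^2|h|^2\le3\|h\|^2$. Hence $\kappa(E_1)^2\le3/2$, and $E_1$ is 2-uniformly smooth. Its duality mapping is

$$J_1(a,b)=\frac{(a^3,b^3)}{N(a,b)}+t^2(a,b)\qquad\text{for }(a,b)\ne0 .$$

Take $E_2=\mathbb R$, $L(a,b)=b$, $B=0$, $T=0$ and $x_1=(1,t)$. Then $0<\|L\|\le1$, $Q=\mathbb R\times\{0\}$, and

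$$J_1z_1=J_1x_1-(0,\gamma t).$$

The second coordinate $\beta$ of $J_1x_1$ is at most $2t^3$. The vector $v=(1,-t)=x_1-(0,2t)$ has the same norm as $x_1$, so

$$\|x_1\|\,\|z_1\|\ge\langle v,J_1z_1\rangle=\|x_1\|^2-2t\beta+\gamma t^2\ge\|x_1\|^2+t^2(\gamma-4t^2)>\|x_1\|^2 .$$

Thus $\|z_1\|>\|x_1\|$. Every $p\in Q$ satisfies $\langle p,J_1z_1\rangle=\langle p,J_1x_1\rangle$, and therefore

$$\phi(p,z_1)-\phi(p,x_1)=\|z_1\|^2-\|x_1\|^2>0 .$$

So the closed set $C_2$, which contains all later iterates, misses $Q$. The iterates cannot converge to any solution.

For $\gamma=1/2$ and $t=1/4$ we have $\gamma\,\kappa(E_1)^2\|L\|^2\le3/4$. With $\alpha_n=1/2$, all the printed hypotheses of [4, Theorem 3.1] then hold, and its conclusion fails. Since $\gamma$ may be taken arbitrarily small, multiplying the bound in (1.2) by a positive absolute constant does not repair the statement.

## 4. Application to split null point problem

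Given maximal monotone operators $B_1$ on $E_1$ and $B_2$ on $E_2$, the split null point problem of Byrne, Censor, Gibali and Reich [19] asks for a point of

$$Q'=\{p\in E_1:\ 0\in B_1p,\ 0\in B_2(Lp)\}.\tag{4.1}$$

Section 4 of [4] treats this problem in Hilbert spaces. The proof above applies equally in the Banach setting.

**Theorem 4.1** Let $E_1$, $E_2$, $L$, $\lambda$ and $\{\alpha_n\}$ be as in Theorem 3.1. Let $B_i:E_i\to2^{E_i^*}$ $(i=1,2)$ be maximal monotone, and suppose that $Q'\ne\emptyset$. Let $\gamma>0$ satisfy $\gamma\,\kappa(E_1^*)^2\|L\|^2\le1$. Then the sequence given by (3.1), with $B_1$ in place of $B$ and $B_2^{-1}(0)$ in place of $F(T)$, is well defined and converges strongly to $\Pi_{Q'}x_1$.

**Proof** The proof of Theorem 3.1 uses $T$ only through the fact that $F(T)$ is nonempty, closed and convex. The set $B_2^{-1}(0)$ is nonempty because $Q'$ is, and it is closed and convex by (2.2). ∎
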